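# How far from the optimum does Scarf's algorithm stop in networks with routing and quality of service requirements?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stoenescu and Teneketzis proposed to price the $d$ resources of a network by Scarf's algorithm on a grid of mesh $1/D$, and asked how far the final primitive set can be from an optimum. With general compact Quality of Service (QoS) sets it need not approach one. We prove that the limiting welfare is at least $1/d$ of the optimum, and at least $1/k$ of it if each service has at most $k\le d$ routes with strictly convex QoS sets. Both fractions are best possible, and the factor $k$ can be lost even when a competitive equilibrium exists.

We then consider fixed routes, smooth increasing strongly concave utilities, and QoS sets that are points or uniformly curved bodies. For $d\ge3$, the worst-case distance of the allocation from the optimal set has the exact order $D^{-1/(2^{d-1}-1)}$. For prices the worst-case exponent is $1/m$, where $2^{\lfloor d/2\rfloor+1}-2\le m\le2^{\lfloor d/2\rfloor+1}$. Both lower bounds hold on a path of links with quadratic utilities. Constant accuracy can therefore require $D$ to be doubly exponential in the number of links.

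**Key words:** Pricing, Routing, Quality of Service, Scarf's Algorithm, Error Bounds

## 1 Introduction

A network that guarantees QoS must decide how much of each service to admit, which route it takes, and which resources it receives. Since utilities are private, it is attractive to make these decisions through prices. Thomas, Teneketzis and MacKie-Mason [11] did so for fixed routes and strictly convex QoS sets. Stoenescu and Teneketzis [9] allowed a choice of routes and arbitrary compact QoS sets. In their Algorithm (Q), an auctioneer runs Scarf's algorithm [7] on a price grid of mesh $1/D$ and stops at a completely labelled primitive set $W^D$.

Theorem 2 of [9] asserts that this process leads to an optimum as $D\to\infty$. Section 5 of [9] leaves open whether, for a given $D$, the set $W^D$ contains a solution, and how far from one it can be.

Later work shows that the theorem needs qualification. Prices support an optimal single-path routing only if there is no duality gap [3, 13], and bounds on this gap appear in [14]. It is also known that integer labels are unsuited to set-valued maps [12], and that ties impair coordination by prices [5]. These results do not say what Algorithm (Q) achieves.

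On the open question, it is known that an almost fixed point can be far from every fixed point [2]. For convex quadratic and semidefinite systems, repeated squaring produces error bounds with exponentially small exponents [10, 15], and this can slow the convergence of central paths [8]. We borrow repeated squaring from that literature, together with facial reduction [1]. However, the existence of a distant point with a small residual gives no lower bound for Algorithm (Q), which might stop elsewhere. In our examples *every* completely labelled set is distant.

In this paper we find the exact welfare guarantee of Algorithm (Q). For a class of smooth convex markets we also find the exact worst-case exponent for its allocations, and nearly the exact exponent for its prices.

Section 2 describes the market and the algorithm. Section 3 treats welfare, and Section 4 treats distance. Section 5 discusses the scope of the results. Two error bounds are proved in the appendices.

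## 2 Problem formulation

### 2.1 The market

We use the model of [9] with fewer indices. There are $d=LK$ resources, one for each of $L$ links and $K$ resource types, with capacities $R_e>0$. All our examples have $K=1$. A route is a set of links.

Each route of a service $j$ has a compact QoS set in $\mathbb R_+^d$. We write $F_j$ for the union of these sets. An *allocation* $(x,r)$ consists of amounts $x_j\in[0,B]$ and requirements $r_j\in F_j$. Its *load* is $y=\sum_jx_jr_j$, and it is *feasible* if $y\le R$.

The welfare $U(x)$ is the sum of the users' utilities. It is differentiable and strictly concave on the box $X$ of possible amounts, and we normalize $U(0)=0$. Values outside $X$ play no role. A *solution* is a feasible allocation of maximum welfare, and $\mathrm{OPT}$ denotes that maximum.

At prices $\lambda\ge0$, service $j$ receives a cheapest requirement, whose cost is
$$p_j(\lambda)=\min_{r\in F_j}\lambda\cdot r .$$
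The users request the unique maximizer $x(\lambda)$ of $U(x)-p(\lambda)\cdot x$ on $X$. It depends continuously on $\lambda$. We call the resulting allocation the *demand*. Ties between requirements may be broken in any way.

Define
$$S(\lambda)=\max_{x\in X}\,[U(x)-p(\lambda)\cdot x],\qquad \Phi(\lambda)=S(\lambda)+\lambda\cdot R .$$
The *regret* of an allocation at $\lambda$ is
$$\rho(x,r;\lambda)=[S(\lambda)-U(x)+p(\lambda)\cdot x]+\sum_jx_j[\lambda\cdot r_j-p_j(\lambda)].$$
Every bracket is nonnegative, and the demand has zero regret. Direct substitution gives
$$\Phi(\lambda)-U(x)=\rho(x,r;\lambda)+\lambda\cdot(R-y).\tag{2.1}$$
Hence the convex function $\Phi$ is at least $\mathrm{OPT}$. We call $\lambda$ an *equilibrium* if $\Phi(\lambda)=\mathrm{OPT}$. Equivalently, solutions have zero regret at $\lambda$ and exhaust every resource of positive price.

### 2.2 The algorithm

We follow Appendix A of [9]. A *vertex* is an integer vector $v=(v_0,\dots,v_d)$ with sum $D$. If $v_0>0$, it represents the prices $\lambda_e=v_e/v_0$. It is *positive* if all its entries are positive. The labels satisfy two rules.

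**(L1)** A vertex with label $e\ge1$ either has $v_e\le0$, or is positive and has $e$ as the first resource overloaded by its demand.

**(L2)** A vertex with label $0$ either has $v_0\le0$, or is positive and has feasible demand.

We disregard the case in which the algorithm stops at once because the demand at zero prices is feasible. That demand is a solution.

A *primitive set* consists of $d+1$ vertices. We use only the fact that any two of them differ by at most one in each entry. This holds because their cyclically consecutive differences are a permutation of $\mathbf1_0-\mathbf1_1,\dots,\mathbf1_d-\mathbf1_0$, where $\mathbf1_e$ is a unit vector.

Algorithm (Q) starts from a set whose vertices have $v_e\le0$ for all $e\ge1$. At each step it keeps $d$ vertices labelled $1,\dots,d$ and replaces the remaining one. It stops at a set $W^D$ that carries all $d+1$ labels [7; 9, Lemma 1].

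We call a primitive set *complete* if it carries all labels and its vertex labelled $0$ is positive. The prices and the feasible demand at that vertex are its *output*.

Below, $c$ and $C$ denote positive constants that depend only on the market. Distances to sets are in the maximum norm, and $|\cdot|$ is the Euclidean norm.

**Lemma 1.** *For large $D$, every vertex of a primitive set carrying the labels $1,\dots,d$ has $v_0\ge cD$. In particular, $W^D$ is complete. The prices in a complete set are at most $C$ and differ by at most $C/D$.*

*Proof.* If the demand at $\lambda$ overloads $e$, then
$$\lambda_eR_e\le\lambda\cdot y=p\cdot x\le U(x)\le\max_XU .$$
By (L1), every vertex of the set therefore has $v_e\le1+C\max(v_0+1,0)$ for all $e\ge1$. The entries sum to $D$, so $v_0\ge cD$. Finally, two vertices of a complete set satisfy
$$|\lambda'_e-\lambda_e|\le(1+\lambda_e)/v'_0.\tag{2.2}$$
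This proves the lemma. ∎

## 3 Welfare with routing and compact QoS sets

Call a QoS set *strictly convex* if, for every $\lambda\ge0$, either its cheapest point is unique or all its points cost zero. This includes single points and strictly convex bodies in the coordinates of a route.

**Theorem 1.**

*(a) As $D\to\infty$, the welfare of the output of Algorithm (Q) has lower limit at least $\mathrm{OPT}/d$. If every service has at most $k$ routes, each with a strictly convex QoS set, the lower limit is at least $\mathrm{OPT}/\min(k,d)$.*

*(b) Let $2\le k\le d$ and $\varepsilon>0$. There is a market with $d$ resources, $k$ routes per service and one-point QoS sets in which no feasible demand, at any prices, has welfare above $(1/k+\varepsilon)\mathrm{OPT}$.*

*(c) Let $k\ge2$ and $\varepsilon>0$. There is a market with $k+1$ links, two users, at most $k$ routes per service and one-point QoS sets that has an equilibrium near which the load is single-valued and continuous. Nevertheless, for all large $D$, the output of Algorithm (Q) has welfare at most $(1/k+\varepsilon)\mathrm{OPT}$. The same happens in a market with fixed routes and convex polyhedral QoS sets.*

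*Proof.* (a) From any sequence of values of $D$ tending to infinity, pass to a subsequence along which the output prices converge to some $\lambda$. By Lemma 1, the prices at all vertices converge to $\lambda$. The amounts converge to $x=x(\lambda)$.

If $\lambda_e>0$, the vertex labelled $e$ eventually overloads $e$. Passing to a further subsequence, we may assume that its routes are constant and that its requirements converge to points $r_j^e$. These points are cheapest at $\lambda$. Consequently
$$\lambda\cdot R\le\sum_jx_j\sum_{e:\lambda_e>0}\lambda_e\,r^e_{j,e}.$$
Each term of the inner sum is at most $p_j(\lambda)$. Under strict convexity, the terms belonging to one route either vanish or come from a single requirement, so together they are at most $p_j(\lambda)$.

Thus $\lambda\cdot R\le\kappa\,p\cdot x$, where $\kappa=d$ in general and $\kappa=\min(k,d)$ under strict convexity. Since $p\cdot x\le U(x)$,
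$$\mathrm{OPT}\le\Phi(\lambda)\le U(x)+(\kappa-1)\,p\cdot x\le\kappa\,U(x).$$

In both of the following examples $B=2$, each user has one service, and $\eta>0$ is small.

(b) Take $k$ parallel links of capacity one, and $d-k$ unused links. Each of $k$ users can use any of the parallel links, with unit requirement. The marginal utility of user 1 lies in $(1+\eta,1+2\eta)$, and those of the others lie in $(1,1+\eta)$. Then $\mathrm{OPT}\ge k$.

A feasible demand has $x_1\le1$, so the common service price exceeds $1+\eta$. The other users then request nothing, and the welfare is at most $1+2\eta$.

(c) Let $d=k+1$, $w_e=2^{e/k}$ and $R=(w_1,\dots,w_k,1)$.

- User 1 has $k$ routes, with requirements $w_e\mathbf1_e+\mathbf1_d$ for $e\le k$. His marginal utility lies in $(1,1+\eta)$.
- User 2 has the single requirement $R$. Her marginal utility $u_2'$ lies in $(k-2\eta,k-\eta)$.

Near $\lambda=u_2'(1)\mathbf1_d$, user 1 requests nothing. At these prices $x_2=1$ and every link is full. So they form an equilibrium with the stated property, and $\mathrm{OPT}\ge k-2\eta$.

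Consider a positive vertex with $\lambda_d<\eta/k$ whose demand overloads none of the links $1,\dots,k$. Then $x_1\le1$, so $w_e\lambda_e+\lambda_d>1$ for every $e\le k$. It follows that
$$p_2>k-(k-1)\lambda_d>k-\eta,$$
and so $x_2=0$. Link $d$ is therefore not overloaded, and the welfare is at most $1+\eta$. In particular, no positive vertex with $\lambda_d<\eta/k$ has label $d$.

We claim that for large $D$, every vertex labelled $d$ that the algorithm visits has $v_d\le0$. This holds initially. Each step keeps such a vertex, so the entering vertex has $v_d\le1$. If it is positive, Lemma 1 gives $\lambda_d\le C/D<\eta/k$, so its label is not $d$. The claim follows by induction. The output thus has $\lambda_d<\eta/k$ and welfare at most $1+\eta$.

Finally, give user 1 a single route whose QoS set is the convex hull of his $k$ requirements. The ratios $w_e/w_f$ are irrational for $e\ne f$, so there are no ties at positive vertices. At zero prices user 2 alone overloads link 1. Hence the run of the algorithm is unchanged, and so is the equilibrium. ∎

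Part (b) contradicts Theorem 2 of [9] as stated. Part (c) shows that assuming a zero duality gap, or convexity, does not restore the convergence of Algorithm (Q).

## 4 Distance from a solution in regular markets

Let $E$ be a set of at least two resources. A compact convex set $F\subset(0,\infty)^E$, extended by zeros outside $E$, is *round* if its minimizers $r(\nu)=\arg\min_{r\in F}\nu\cdot r$ satisfy
$$\nu\cdot(r-r(\nu))\ge c\,|r-r(\nu)|^2,\tag{4.1}$$
$$|r(\nu)-r(\nu')|\ge c\,|\nu-\nu'|\tag{4.2}$$
for all $r\in F$ and all unit vectors $\nu,\nu'\in\mathbb R^E$. These conditions bound the curvature from below and above. Balls and ellipsoids satisfy them.

A market is *regular* if it meets two assumptions.

**R1:** On $X$, the function $U$ is twice continuously differentiable, with negative definite Hessian and positive partial derivatives.

**R2:** Each service $j$ has one route, and $F_j$ is either a point or a round set on some $E_j$. We call the service *rigid* or *round* accordingly.

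For a complete set, let $t$ be the distance of its output allocation from the set of solutions. Let $\pi$ be the distance of its output prices from the set of equilibria.

**Theorem 2.** *Let $d\ge3$.*

*(a) In every regular market, for large $D$, every complete set satisfies*
$$t\le C\,D^{-1/(2^{d-1}-1)}.$$

*(b) There is a regular market on a path of $d$ links, with quadratic utilities and a unique solution, in which every complete set, for every $D$, satisfies*
$$t\ge\tfrac1{100}\,D^{-1/(2^{d-1}-1)}.$$

**Theorem 3.** *Let $d\ge2$ and $n=\lfloor d/2\rfloor$.*

*(a) In every regular market, for large $D$, every complete set satisfies*
$$\pi\le C\,D^{-1/2^{n+1}}.$$

*(b) There is a regular market on a path of $d$ links, with quadratic utilities and a unique equilibrium, in which every complete set with $D\ge500d$ satisfies*
$$\pi\ge\tfrac18\,D^{-1/(2^{n+1}-2)}.$$

### 4.1 Discussion

A service with a round QoS set can save an amount $s$ on one link by using about $s^2$ more on another. A chain of such services squares a small quantity repeatedly. The lower bounds show that the labels force the chain to be active, and that integrality keeps its smallest term away from zero.

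For the upper bounds, each stage of facial reduction costs a square root. For allocations this alone gives the exponent $1/2^{d-1}$. We obtain the exact exponent by showing that a market which incurs every square root must have a chain structure. In such a market the residual is itself proportional to the error.

We give the two examples first, then the preliminary results, and then the upper bounds.

### 4.2 Proof of Theorem 2(b)

Let $B=1$ and $R=(3/2,3,\dots,3,2)$. Each service has its own user.

- Service $0$ has requirement $\mathbf1_1$ and marginal utility $3/2-x_0$.
- Service $j$, for $1\le j<d$, uses links $j$ and $j+1$. Its QoS set is the unit disc centred at $(2,2)$, and its marginal utility is $9-x_j$.

At positive prices, service $j\ge1$ chooses
$$r_j=(2-\cos\varphi_j,\;2-\sin\varphi_j),\qquad s_j:=\tan\varphi_j=v_{j+1}/v_j.$$

Consider the allocation with $x_0=1/2$, and with $x_j=1$ and $r_j=(1,2)$ for $j\ge1$. It is feasible, and at $\lambda=\mathbf1_1$ the right side of (2.1) vanishes. So it is a solution.

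Every solution has zero regret at these prices, which determines $x$ and forces $r_1=(1,2)$. The capacities of links $2,\dots,d-1$ then force $r_j=(1,2)$ successively. Thus the solution is unique.

Take a complete set. We may assume $t<1/100$. Then $\lambda_1=3/2-x_0\in(0.99,1.01)$. Also $\sin\varphi_j\le t$, so $s_j\le2t<1/50$. Since $v_d\ge1$, all the other entries of the output vertex exceed $50$. All prices in the set are therefore at most $2$, and $x_j=1$ for $j\ge1$ at every vertex.

Fix $2\le e\le d-1$, and use primes for the vertex labelled $e$. It has $v'_e>0$, so by (L1) it is positive and overloads link $e$. This means that
$$\sin\varphi'_{e-1}<1-\cos\varphi'_e\le(s'_e)^2/2 .$$
Corresponding entries differ by at most one, so $s'_e\le2.1\,s_e$ and $\sin\varphi'_{e-1}\ge0.95\,s_{e-1}$. Hence $3s_{e-1}\le(3s_e)^2$. Iterating,
$$\frac1D\le\frac{v_d}{v_1}=\prod_{j=1}^{d-1}s_j\le(3s_{d-1})^{1+2+\dots+2^{d-2}}\le(6t)^{2^{d-1}-1}.\tag{4.3}$$
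This proves the bound. ∎

### 4.3 Proof of Theorem 3(b)

Let $B=2$, and give every link capacity one. Name the links, in order, $a_1,b_1,\dots,a_n,b_n$. If $d$ is odd, the last link is unused. Let $\lambda^*$ equal one on the first $2n$ links and zero on an unused link. Write
$$\lambda_{a_j}=1+\sigma_j+\tau_j,\qquad\lambda_{b_j}=1+\sigma_j-\tau_j .$$

For each $j\le n$ there are two services, each with its own user.

- A rigid service needs one unit of each of $a_j$ and $b_j$. Its marginal utility is $2-(x-1)/240$. Its amount is therefore $1-480\sigma_j$, truncated to $[0,2]$.
- A round service uses $E_j=(a_{j-1},b_{j-1},a_j,b_j)$, and its QoS set is the unit ball centred at $(4,2,2,2)$. For $j=1$ it uses $E_1=(a_1,b_1)$ and the unit disc centred at $(2,2)$. Writing $p_j$ for its price, we give it marginal utility $p_j(\lambda^*)-x$. Its amount $m_j$ is $p_j(\lambda^*)-p_j(\lambda)$, truncated to $[0,2]$.

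Since $p_j(\lambda^*)>2$, the market is regular. Put $\xi=(\lambda-\lambda^*)_{E_j}$, and let $\nu$ be the unit vector along $\lambda^*_{E_j}$. Then
$$p_j(\lambda^*)-p_j(\lambda)=\bigl(|\lambda_{E_j}|-\nu\cdot\lambda_{E_j}\bigr)-\begin{cases}(4-\sqrt2)\sigma_1,&j=1,\\5\sigma_{j-1}+2\tau_{j-1}+3\sigma_j,&j>1.\end{cases}\tag{4.4}$$
The first term is nonnegative and vanishes only on the ray through $\nu$. If $\nu\cdot\lambda_{E_j}\ge1$, it is at most $|\xi|^2/2$.

At $\lambda^*$ the rigid services fill the links and all $m_j$ vanish, so $\lambda^*$ is an equilibrium. Any equilibrium induces the same amounts. It thus has all $\sigma_j=0$, and (4.4) gives $\tau_1=0,\dots,\tau_n=0$ in turn. The equilibrium is unique.

Take a complete set. We may assume $\pi<1/8$. Let $h=1/v_0$ at its output vertex, so that
$$1/D\le h\le2d/D\le1/250 .$$
By (2.2), prices at any two vertices differ by at most $3h$, and all are within $1/4$ of $\lambda^*$. The coordinates of a cheapest requirement sum to at most $10$. Each $m_j$ therefore varies by at most $30h$ over the set.

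Let $\theta_j$ and $\mu_j$ be the values of $\tau_j$ and $m_j$ at the vertex labelled $b_j$. At that vertex $b_j$ is overloaded and no earlier link is. With $m_{n+1}=0$, we have there
$$0<y_{b_j}-y_{a_j}\le\frac{2\tau_jm_j}{|\lambda_{E_j}|}-m_{j+1}.\tag{4.5}$$
In particular $\mu_j>0$ and $0<\theta_j\le1/4$.

*Step 1: the last amount is not too small.* Consider the vertex labelled $b_n$. Link $a_n$ is not overloaded although $m_n>0$, so $\sigma_n>0$. The number $2\sigma_n$ is an integer multiple of $1/v'_0$, where $v'_0$ is the zeroth entry of this vertex. Hence $2\sigma_n\ge h/2$, and the rigid amount is at most $1-120h$. The round service uses at most $2\mu_n$ units of the overloaded link $b_n$. Therefore $\mu_n\ge60h$.

*Step 2: amounts grow backwards.* Suppose $\mu_{j+1}\ge60h$. Then $m_{j+1}\ge\mu_{j+1}/2$ at every vertex. Since $|\lambda_{E_j}|\ge1$, inequality (4.5) yields
$$\mu_{j+1}\le4\theta_j\mu_j\le\mu_j .$$
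By downward induction this holds for every $j<n$.

*Step 3: price errors grow forwards.* At the vertex labelled $b_j$ we have $\sigma_1,\dots,\sigma_j\ge0$, since $a_1,\dots,a_j$ are not overloaded. So (4.4) gives $\mu_1\le\theta_1^2$, and in particular $\theta_1\ge60h$. At the vertex labelled $b_{j+1}$ it gives
$$0<\mu_{j+1}\le\theta_{j+1}^2-\tau_j(2-\tau_j).$$
If $\theta_j\ge60h$, then $0.95\,\theta_j\le\tau_j\le1/4$ at this vertex. Hence $\theta_j\le\theta_{j+1}^2$, and $\theta_{j+1}\ge60h$. By induction, $\theta_j\le\theta_n^{2^{n-j}}$ for all $j$.

Combining the three steps,
$$\frac1D\le\mu_n\le4^{n-1}\theta_1\cdots\theta_{n-1}\,\theta_1^2\le4^{n-1}\theta_n^{2^{n+1}-2}\le(2\theta_n)^{2^{n+1}-2}.$$
At the output vertex, $\pi\ge\tau_n\ge\theta_n-3h\ge\theta_n/2$. The bound follows. ∎

### 4.4 Preliminary results

Fix a regular market. From now on $D$ is large, $h=1/D$, and $(\lambda,x,r)$ is the output of a complete set, with load $y$. We no longer use the word "first" in (L1), so resources may be renumbered.

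By R1 and (4.1), any allocation and any prices $\mu$ satisfy
$$\rho(x,r;\mu)\ge c\,|x-x(\mu)|^2+c\sum_{j\text{ round}}x_j\,|\mu_{E_j}|\,|r_j-r_j(\mu)|^2.\tag{4.6}$$
Here $r_j(\mu)$ is the cheapest requirement, and terms with $\mu_{E_j}=0$ are omitted.

**Lemma 2.** *The demand $(x',r')$ at any positive vertex of the set satisfies*
$$|x'-x|\le Ch,\qquad|\lambda_{E_j}|\,|r'_j-r_j|\le Ch\quad(j\text{ round}).\tag{4.7}$$
*Moreover $\lambda_e(R_e-y_e)\le Ch$ for every $e$, and $\Phi(\lambda)-U(x)\le Ch$.*

*Proof.* By R1, $x(\cdot)$ is Lipschitz. Adding (4.1) for two unit vectors shows that $r_j(\cdot)$ is Lipschitz on the unit sphere. Together with Lemma 1 and
$$\left|\frac a{|a|}-\frac b{|b|}\right|\le\frac{2|a-b|}{|a|},$$
this gives (4.7).

If the vertex labelled $e$ has $v_e=0$, then $\lambda_e\le Ch$. Otherwise its load $y'$ exceeds $R$ in coordinate $e$. Then
$$\lambda_e(R_e-y_e)\le\lambda_e(y'_e-y_e)\le Ch$$
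by (4.7), because $\lambda_e\le|\lambda_{E_j}|$ for $e\in E_j$. The last assertion follows from (2.1). ∎

Thus the welfare loss is $O(1/D)$, equilibria exist, and $\pi\to0$. All solutions have the same amounts $x^*$, namely those demanded at any equilibrium, and $x\to x^*$. Call service $j$ *active* if $x_j^*>0$.

By R1 there is a $c_0>0$ such that every amount equals $B$ when $|\lambda|\le c_0$. These amounts maximize $U$ on $X$. Hence
$$t>0\ \text{ implies }\ |\lambda|>c_0.\tag{4.8}$$

**Proposition 1.** *Fix a solution $(x^*,r^*)$, and let $\rho^*=\rho(x^*,r^*;\lambda)$. Then*
$$\pi\le C(\rho^*+h^2)^{1/2^{n+1}}.$$

The proof is in Appendix A.

**Proposition 2.** *Let $d\ge3$. Every regular market has one of the following two properties.*

*(i) $t\le Ch^{1/2^{d-2}}$.*

*(ii) After renumbering the resources, every equilibrium is a multiple of $\mathbf1_1$. In every solution, each active round service has the requirement $r_j^*=r_j(\mathbf1_{\min E_j})$. Furthermore $t\le C\delta^{1/2^{d-2}}$, where*
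$$\delta=|x-x^*|+\sum_{j\text{ active round},\ 1\in E_j}|r_j-r_j^*| .$$

The proof is in Appendix B.

### 4.5 Proof of the upper bounds

*Proof of Theorem 3(a).* By (2.1) and Lemma 2, $\rho^*\le\Phi(\lambda)-\mathrm{OPT}\le Ch$. Now apply Proposition 1. ∎

*Proof of Theorem 2(a).* Property (i) of Proposition 2 implies the claim. So assume (ii) and $t>0$.

Fix a solution $(x^*,r^*)$ with load $y^*$, and let $\lambda^*$ be an equilibrium nearest to $\lambda$. By (4.8) and $\pi\to0$, both $\lambda_1$ and $\lambda_1^*$ are at least $c$. Identity (2.1) gives
$$G:=\rho(x,r;\lambda^*)+\rho(x^*,r^*;\lambda)=\sum_e(y^*_e-y_e)(\lambda_e-\lambda^*_e).\tag{4.9}$$
We have $\rho^*\le G$, and $\delta^2\le CG$ by (4.6). Since $n+1\le d-1$, Propositions 1 and 2 yield
$$(t+\pi)^{2^{d-1}}\le C(G+h^2).\tag{4.10}$$

We now show that each term of the sum in (4.9) is at most $Ch(t+\pi)$.

For $e=1$ we have $y_1^*=R_1$, and $0\le R_1-y_1\le Ch$ by Lemma 2. The term is at most $Ch\pi$.

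For $e\ge2$ we have $\lambda_e^*=0$ and $\lambda_e\le\pi$. If the vertex labelled $e$ has $v_e=0$, then $\lambda_e\le Ch$ and $|y_e^*-y_e|\le Ct$, which suffices. Otherwise that vertex overloads $e$. Use primes for it, and put $\Delta_j=r'_j-r_j$. Then
$$\lambda_e(y_e^*-y_e)\le\lambda_e(y'_e-y_e)\le Ch\pi+\sum_{j\text{ round},\ e\in E_j}x_j\lambda_e\Delta_{j,e}.$$
An inactive service has $x_j\le t$, so by (4.7) it contributes at most $Cht$.

Let $j$ be active, and put $g=\min E_j$. By (4.2),
$$\lambda_f\le Ct\,|\lambda_{E_j}|\qquad\text{for }f\in E_j\setminus\{g\}.\tag{4.11}$$
So (4.7) gives $\lambda_f|\Delta_{j,f}|\le Cht$ for these $f$.

It remains to treat the coordinate $g$. At least one $f$ as in (4.11) exists, and $\lambda_f\ge h$ because the output vertex is positive. Therefore $|\Delta_j|\le Ch/|\lambda_{E_j}|\le Ct$. Since $r_j'$ is cheapest at $\lambda'$,
$$\lambda\cdot\Delta_j\le(\lambda-\lambda')\cdot\Delta_j\le Cht .$$
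Subtracting the coordinates $f\ne g$ gives $\lambda_g\Delta_{j,g}\le Cht$.

We conclude that $G\le Ch(t+\pi)$. By (4.10), either $t+\pi\le h$ or $(t+\pi)^{2^{d-1}-1}\le Ch$. ∎

## 5 Discussion and conclusions

The question in Section 5 of [9] has a two-part answer. Under the assumptions of that paper, the output need not approach a solution, and Theorem 1 gives the welfare guarantee that remains. In regular markets the welfare converges at rate $1/D$, but allocations and prices can converge far more slowly. A complete set has diameter $O(1/D)$, so in the market of Theorem 3(b) the simplex spanned by $W^D$ misses the equilibrium for every large $D$.

We add three comments.

(a) *Running time.* In the market of Theorem 2(b), achieving $t\le1/200$ requires $D\ge2^{2^{d-1}-1}$. For ten links this is $2^{511}$. Such an output has $v_0<D/1.99$, whereas the algorithm starts with $v_0\ge D$ and each replacement lowers the least $v_0$ by at most one. So at least $D/3$ replacements are needed.

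(b) *Other auctioneers.* Theorem 1(b) applies to every price adjustment rule. Theorem 2 holds whichever overloaded resource is used as the label, while Theorem 3(b) uses the first-overloaded rule of [9]. The product in (4.3) also shows that any positive grid point with $t<1/100$ satisfies $(2t)^{d-1}\ge1/D$, however it was found. We do not claim the doubly exponential bounds for other kinds of price adjustment.

(c) *Limitations.* The constants in the upper bounds depend on the market. The examples of Section 4 are degenerate: one has full links of price zero, and the other has users exactly on the margin of buying. Finally, Theorem 3 determines the reciprocal of the price exponent only to within an additive $2$.

## A Proof of Proposition 1

We use Hoffman's bound [4]: the distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining constraints.

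We also use a consequence of (4.1) and (4.2). For a round service, a unit vector $\nu$ and bounded prices $\mu$ with $\mu_{E_j}\ne0$,
$$\mu\cdot r_j(\nu)-p_j(\mu)\ge c\,|\mu_{E_j}|\left|\frac{\mu_{E_j}}{|\mu_{E_j}|}-\nu\right|^2\ge c\operatorname{dist}(\mu_{E_j},\mathbb R_+\nu)^2.\tag{A.1}$$
The outer inequality also holds when $\mu_{E_j}=0$.

Let $\beta_j=\partial_jU(x^*)>0$, and let $y^*$ be the load of the fixed solution. By (2.1), prices $\mu\ge0$ form an equilibrium exactly when the following conditions hold.

1. $\mu_e=0$ whenever $y_e^*<R_e$.
2. For each active round $j$, the vector $\mu_{E_j}$ lies in the cone $N_j$ of nonnegative prices at which $r_j^*$ is cheapest. By (4.2), this cone is a ray or $\{0\}$.
3. $p_j(\mu)\ge\beta_j$ if $x_j^*<B$, and $p_j(\mu)\le\beta_j$ if $x_j^*>0$.

Let $I$ be the set of inactive round services. For $j\notin I$ we may replace $p_j(\mu)$ by $\mu\cdot r_j^*$ in condition 3. The set of equilibria thus has the form
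$$\{\mu\in P:\ p_j(\mu)\ge\beta_j\text{ for all }j\in I\},\tag{A.2}$$
where $P$ is a polyhedron.

Put $\eta=\sqrt{\rho^*}+h$. The output prices violate each condition by at most $C\eta$:

- For condition 1, use $\lambda\cdot(R-y^*)\le\Phi(\lambda)-\mathrm{OPT}\le Ch$.
- For condition 2, use $\lambda\cdot r_j^*-p_j(\lambda)\le C\rho^*$. If $N_j$ is a ray, apply (A.1). If $N_j=\{0\}$, compactness shows that the left side is at least $c|\lambda_{E_j}|$.
- For condition 3, use the optimality conditions for $x=x(\lambda)$, the Lipschitz continuity of $\nabla U$, and $|x-x^*|\le C\sqrt{\rho^*}$ from (4.6).

We now simplify the description (A.2) by steps that depend only on the market. We maintain a set $Z$ of coordinates that are constant on $P$, initially empty. We also maintain a point $\mu\in P$ within $C\eta$ of $\lambda$, which Hoffman's bound supplies after each step. It satisfies $p_j(\mu)\ge\beta_j-C\eta$ for $j\in I$. At each step we apply the first case that holds.

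*Case 1: some $j\in I$ has $|E_j\setminus Z|\le1$.* On $P$, the function $p_j$ is either constant or depends on one coordinate. In the latter case it increases with slope at least $c$, because $F_j\subset(0,\infty)^{E_j}$. Its constraint is thus vacuous, or equivalent to a linear inequality that $\mu$ violates by at most $C\eta$. Absorb it into $P$ and remove $j$ from $I$.

*Case 2: some $\bar\mu\in P$ has $p_j(\bar\mu)>\beta_j$ for all $j\in I$.* This includes $I=\emptyset$. By concavity, moving $\mu$ a fraction $C\eta$ of the way to $\bar\mu$ produces an equilibrium. Hence $\pi\le C\eta$, and we stop.

*Case 3: neither case holds.* By the theorem of the alternative for convex inequalities [6, Theorem 21.1], there are $\alpha_j\ge0$, not all zero, such that
$$\sum_{j\in I}\alpha_j(p_j-\beta_j)\le0\quad\text{on }P .$$
Fix an equilibrium $\mu^*$. It maximizes this sum on $P$, and $p_j(\mu^*)=\beta_j>0$ whenever $\alpha_j>0$. Each such $p_j$ is therefore differentiable at $\mu^*$, with gradient $\bar r_j=r_j(\mu^*)$. Consequently
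$$\sum_{j:\alpha_j>0}\alpha_j(\mu\cdot\bar r_j-\beta_j)\le0,\qquad\mu\cdot\bar r_j\ge p_j(\mu)\ge\beta_j-C\eta .$$

Choose $j$ with $\alpha_j>0$. Both $\mu\cdot\bar r_j-p_j(\mu)$ and $|\mu\cdot\bar r_j-\beta_j|$ are at most $C\eta$. By (A.1), the first bound puts $\mu_{E_j}$ within $C\sqrt\eta$ of the ray through $\mu^*_{E_j}$. The second then gives
$$|\mu_{E_j}-\mu^*_{E_j}|\le C\sqrt\eta .$$
The same argument with $\eta=0$ shows that all equilibria agree on $E_j$. Add the equations $\mu_{E_j}=\mu^*_{E_j}$ to $P$, add $E_j$ to $Z$, remove $j$ from $I$, and replace $\eta$ by $\sqrt\eta$.

Every step either stops or shrinks $I$. Case 3 adds at least two coordinates to $Z$, so it occurs at most $n$ times. Therefore $\pi\le C(\sqrt{\rho^*}+h)^{1/2^n}$. ∎

## B Proof of Proposition 2

If zero is the only equilibrium, then $t=0$ for large $D$ by (4.8). Otherwise take an equilibrium $\lambda^*$ with largest support $Z_1$. By convexity, every equilibrium is supported in $Z_1$.

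By (4.6), every active round service whose set $E_j$ meets $Z_1$ has the requirement $r_j^*=r_j(\lambda^*)$ in all solutions. Let $\delta_1$ be $|x-x^*|$ plus the sum of $|r_j-r_j^*|$ over these services. Then (4.6), (2.1) and Lemma 2 give $\delta_1^2\le Ch$. Define $\delta_{s+1}=\sqrt{\delta_s}$.

We construct sets $Z_1\subsetneq Z_2\subsetneq\cdots$ that depend only on the market. At stage $s$, call an active service *settled* if it is rigid or $E_j$ meets $Z_s$. We maintain the property that each settled service has the same requirement $r_j^*$ in all solutions, and $|r_j-r_j^*|\le C\delta_s$.

Let $N$ be the set of unsettled active services, and put
$$T=\bigcup_{j\in N}E_j,\qquad R'=R-\sum_{j\text{ settled}}x_j^*r_j^*\ge0 .$$
Feasibility of the output gives
$$\sum_{j\in N}x_j^*r_{j,e}\le R'_e+C\delta_s\qquad(e\in T).\tag{B.1}$$

Suppose that $N$ is empty, or that some choice of $\bar r_j\in F_j$ satisfies $\sum_{j\in N}x_j^*\bar r_{j,e}<R'_e$ for all $e\in T$. For $j\in N$, move $r_j$ a fraction $C\delta_s$ of the way to $\bar r_j$. Give the settled services their requirements $r_j^*$, leave the inactive requirements unchanged, and use the amounts $x^*$. The result is a solution. Hence $t\le C\delta_s$, and we stop.

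Otherwise, separation gives a unit vector $\nu\ge0$, supported in $T$, with
$$\sum_{j\in N}x_j^*p_j(\nu)\ge\nu\cdot R' .$$
Every solution must then exhaust the resources in the support of $\nu$. It must also use $r_j^*=r_j(\nu)$ for each $j\in N$ whose set $E_j$ meets that support. By (B.1),
$$\sum_{j\in N}x_j^*\,[\nu\cdot r_j-p_j(\nu)]\le C\delta_s .$$
So (4.1) gives $|r_j-r_j^*|\le C\delta_{s+1}$ for those services. Set $Z_{s+1}=Z_s\cup\operatorname{supp}\nu$.

We have $|Z_s|\ge s$. Passing to a new stage requires $|Z_s|\le d-2$, since $T$ is disjoint from $Z_s$ and has at least two elements. The construction therefore stops by stage $d-1$. If it stops earlier, (i) holds.

Assume that it stops at stage $d-1$. After renumbering, $Z_s=\{1,\dots,s\}$ for $s\le d-2$. Every service unsettled at stage $d-2$ has $E_j=\{d-1,d\}$. Consider the last vector $\nu$.

If $\nu$ has only one positive entry, number that resource $d-1$. Each active round service is then settled at stage $\min E_j$, by a multiple of $\mathbf1_{\min E_j}$. Also $t\le C\delta_{d-1}$. This is (ii), with $\delta=\delta_1$.

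If $\nu$ has two positive entries, consider the services unsettled at stage $d-2$. For each of them, $\Delta_j=r_j-r_j^*$ satisfies
$$\nu\cdot\Delta_j\ge0\ge\lambda\cdot\Delta_j .$$
If $\lambda_{d-1}/\nu_{d-1}=\lambda_d/\nu_d$, all $\Delta_j$ vanish. Otherwise assume, by symmetry, that the first ratio is larger. The two inequalities imply
$$\Delta_{j,d-1}\le0,\qquad\nu_d\,\Delta_{j,d}\ge\nu_{d-1}\,|\Delta_{j,d-1}| .$$
Solutions exhaust resource $d$, so (B.1) gives $\sum_jx_j^*\Delta_{j,d}\le C\delta_{d-2}$. All terms are nonnegative, and therefore $|\Delta_j|\le C\delta_{d-2}$. Hence $t\le C\delta_{d-2}$, and (i) holds. ∎
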